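\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{{\mathbf E}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\I}{{\mathbf 1}}

\begin{document}

\title[Forward and backward processes: a short proof]{A short proof of the
limit theorem for forward and backward processes in infinite urn schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
{\small
\begin{quote}
\noindent{\sc Abstract.}
Chebunin and Kovalevskii showed that the numbers of urns occupied by the first
and by the last balls of a sample satisfy a joint functional central limit
theorem when the urn probabilities vary regularly. We give a short
self-contained proof. The count of occupied urns is monotone in the set of
balls, and this carries an exponential bound for increments from the
Poissonized scheme to the original one. Tightness then follows from
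Kolmogorov's criterion. No functional limit theorem for the Poissonized scheme
and no uniform de-Poissonization are needed.
\end{quote}
}

\section{Introduction}

Let balls $1,2,\ldots$ be thrown independently into infinitely many urns, and
let $X_j$ be the urn that receives ball $j$,
\[
\PP(X_j=i)=p_i, \quad p_1\ge p_2\ge\ldots>0, \quad \sum_{i=1}^{\infty}p_i=1.
\]
For a bounded set $A\subset(0,\infty)$, denote by $R(A)$ the number of urns hit
by the balls whose numbers lie in $A$. The forward and backward counts in a
sample of size $n$ are
\[
R_k=R\big((0,k]\big), \qquad R'_k=R\big((n-k,n]\big), \qquad 0\le k\le n,
\]
and the corresponding normalized processes are
\[
Z_n(t)=\frac{R_{[nt]}-\E R_{[nt]}}{\sqrt{\E R_n}}, \qquad
Z'_n(t)=\frac{R'_{[nt]}-\E R_{[nt]}}{\sqrt{\E R_n}}, \qquad 0\le t\le 1.
\]
The regularity condition is
\begin{equation}\label{reg}
\alpha(x):=\#\{i:\ p_i\ge 1/x\}=x^{\theta}L(x), \qquad 0<\theta<1,
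\end{equation}
with $L$ slowly varying at infinity.

Karlin (1967) proved the CLT for $R_n$ under (\ref{reg}). His tool was
Poissonization: with a Poisson number of balls, the urns become independent.

Chebunin and Kovalevskii (2016) and Durieu and Wang (2016) proved the
Functional CLT for $Z_n$. The limit is a centered Gaussian process with
covariance function
\begin{equation}\label{K}
K(s,t)=(s+t)^{\theta}-\max(s^{\theta},t^{\theta}).
\end{equation}

Chebunin and Kovalevskii (2023) found the joint limit of $(Z_n,Z'_n)$. They
computed the cross-covariance, and referred to their paper of 2016 for
relative compactness and for the return to a fixed number of balls. We reprove
their theorem without using any earlier limit theorem for the urn scheme.

The proofs of such functional theorems that we know have two stages: the
Poissonized process is shown to converge in $D(0,1)$, and then it is compared
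with the original process uniformly in time. They differ in the tools.

1. Chebunin and Kovalevskii (2016) check continuity of the limit by a criterion
for Gaussian processes, discretize the Poissonized process, and verify a
tightness criterion in the Skorokhod space by Rosenthal's inequality and a case
analysis. The second stage is a random change of time.

2. Durieu and Wang (2016) use chaining in the first stage and a coupling of the
two processes in the second.

3. Garza and Wang (2024) follow the same plan for weighted counts, with local
limit theorems in the second stage.

These three papers also cover statistics other than $R_n$, which we do not
consider. For $R_n$ we show that both stages can be dropped. The Poissonized
scheme appears below only at fixed times.

\section{Main results}

\begin{theorem}[Chebunin and Kovalevskii, 2023]
Under {\rm(\ref{reg})}, the pair $(Z_n,Z'_n)$ converges weakly in $D(0,1)^2$
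with the uniform metric. The limit $(Z,Z')$ is a continuous centered Gaussian
process with
\[
\E Z(s)Z(t)=\E Z'(s)Z'(t)=K(s,t), \qquad \E Z(s)Z'(t)=K'(s,t),
\]
where $K$ is defined in {\rm(\ref{K})} and
$K'(s,t)=((s+t)^{\theta}-1)\I(s+t>1)$.
\end{theorem}

Tightness comes from the following inequality for the original scheme. It does
not require (\ref{reg}).

\begin{theorem}
There is an absolute constant $C$ such that, for all integers $k\ge0$ and
$h\ge1$, the increment $\Delta=R_{k+h}-R_k$ satisfies
\[
\E\exp\left(\frac{|\Delta-\E\Delta|}{\sqrt{\E R_h}}\right)\le C.
\]
\end{theorem}

The proof uses a device familiar from the analysis of algorithms: a nonnegative
expectation that is monotone in the number of balls is at most a constant times
its Poissonized version (Mitzenmacher and Upfal (2005), Section 5.4). We apply
it to two groups of balls, with opposite directions of monotonicity. For
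$k=0$, bounds of this kind are known from negative association; see Ben-Hamou,
Boucheron and Ohannessian (2017).

The other ingredients have the following sources. Lemma 1 collects known
estimates of means (Karlin (1967), and Lemma 1 in each of the two papers of
2016). Lemma 2 is an $L^1$ form, for intervals, of the fixed-time
de-Poissonization by monotonicity of Dutko (1989) and Gnedin, Hansen and Pitman
(2007, Section 5). The Lindeberg argument is the usual one, and high moments of
increments on the grid $\{k/n\}$ were used for the Poissonized process by
Chebunin and Kovalevskii (2016).

Besides the theorems of Lindeberg and Prokhorov, we use two textbook facts.

{\em Potter's bound} (Bingham, Goldie and Teugels (1987), Theorem 1.5.6). If
$f$ varies regularly with index $\theta$ and $\varepsilon>0$, then there is
$x_0$ such that
\[
\tfrac12\,(y/x)^{\theta-\varepsilon}\le f(y)/f(x)\le
2\,(y/x)^{\theta+\varepsilon}, \qquad x_0\le x\le y.
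\]

{\em Kolmogorov's criterion} (Billingsley (1968), Theorem 12.3). Continuous
processes $Y_n$ with $Y_n(0)=0$ are tight in $C(0,1)$ if
$\E|Y_n(t)-Y_n(s)|^r\le M|t-s|^{\beta}$ for some $r,M>0$, $\beta>1$ and all
$n,s,t$.

\section{Comparison with the Poissonized scheme}

Let $\Pi$ be a Poisson process of rate $1$, independent of $(X_j)$. By the
splitting property, the processes $\Pi_i(x)=\#\{j\le\Pi(x):\ X_j=i\}$ are
independent Poisson processes of rates $p_i$. For $x\ge0$ put
\[
m(x)=\sum_{i=1}^{\infty}\big(1-(1-p_i)^x\big), \qquad
\Phi(x)=\sum_{i=1}^{\infty}\big(1-e^{-p_ix}\big).
\]
Any $k$ balls occupy $m(k)$ urns on average, and $\E R_{\Pi(x)}=\Phi(x)$. Both
functions are increasing, concave and vanish at $0$. Also $m(1)=1$, and
$m(x)/x$ decreases to $0$, by concavity and dominated convergence.

For $x\ge1$ and $0<p<1$ we have
$0\le e^{-px}-(1-p)^x\le xe^{-p(x-1)}p^2/2\le p$, since $pxe^{-px}\le1/e$.
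Summation over the urns gives
\begin{equation}\label{means}
0\le m(x)-\Phi(x)\le1, \qquad x=0 \ \text{ or } \ x\ge1.
\end{equation}

\begin{proof}[Proof of Theorem 2]
Fix $\lambda\in[-1,1]$ and put $g(u,v)=\E\exp(\lambda(R_{u+v}-R_u))$ for
integers $u,v\ge0$. The variable $R_{u+v}-R_u$ counts the urns hit by one group
of $v$ balls and missed by an independent group of $u$ balls. So it is
stochastically increasing in $v$ and decreasing in $u$. Hence
$g(u,v)\ge g(k,h)$ on the quadrant $\{u\le k,\ v\ge h\}$ if $\lambda\ge0$, and
on the quadrant $\{u\ge k,\ v\le h\}$ if $\lambda<0$.

Take $U=\Pi(k)$ and $V=\Pi(k+h)-\Pi(k)$. They are independent, so $(U,V)$ falls
in each of these quadrants with probability at least $c^2$, where
\[
c=\inf_{j=0,1,\ldots}\min\{\PP(\Pi(j)\le j),\ \PP(\Pi(j)\ge j)\}.
\]
Here $c>0$, because both probabilities are positive and tend to $1/2$ by the
CLT. Therefore
\[
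c^2\,\E e^{\lambda\Delta}\le\E g(U,V)=\E e^{\lambda\Delta^*}, \qquad
\Delta^*:=R_{\Pi(k+h)}-R_{\Pi(k)}.
\]

Now $\Delta^*=\sum_i\I(\Pi_i(k)=0<\Pi_i(k+h))$ is a sum of independent
indicators, with mean $\mu=\Phi(k+h)-\Phi(k)$. Thus
\[
\E e^{\lambda\Delta^*}\le\exp\big((e^{\lambda}-1)\mu\big)
\le\exp(\lambda\mu+\lambda^2\mu).
\]
By concavity and (\ref{means}), $\mu\le\Phi(h)\le m(h)$ and
$|\mu-\E\Delta|\le1$. So
\[
\E e^{\lambda(\Delta-\E\Delta)}\le c^{-2}\exp\big(1+\lambda^2m(h)\big).
\]
Since $m(h)\ge1$, we may take $\lambda=\pm m(h)^{-1/2}$. Adding the two
inequalities gives the result with $C=2e^2/c^2$.
\end{proof}

Condition (\ref{reg}) enters only through the next lemma.

\begin{lemma}
Under {\rm(\ref{reg})}, $m(n)\to\infty$, and $\Phi(x_n)/m(n)\to x^{\theta}$
whenever $x_n/n\to x>0$. Moreover, for some constant $C_1$,
\begin{equation}\label{potter}
m(h)/m(n)\le C_1(h/n)^{\theta/2}, \qquad 1\le h\le n.
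\end{equation}
\end{lemma}

\begin{proof}
Summing the identities $1-e^{-p_ix}=\int_0^{p_ix}e^{-u}\,du$, we get
\[
\frac{\Phi(x)}{\alpha(x)}=\int_0^{\infty}\frac{\alpha(x/u)}{\alpha(x)}\,e^{-u}\,du
\to\Gamma(1-\theta), \qquad x\to\infty.
\]
Dominated convergence applies because, for large $x$, the ratio under the
integral is at most $\max(1,2u^{-(1+\theta)/2})$ by monotonicity and Potter's
bound. In view of (\ref{means}), the increasing functions $\Phi$ and $m$ are
equivalent and vary regularly with index $\theta$. This gives the first two
claims. Potter's bound for $m$ gives (\ref{potter}) when $h\ge x_0$. A larger
$C_1$ covers $h<x_0$, since $1\le m\le m(x_0)$ on $[1,x_0]$.
\end{proof}

For an interval $I=(a,b]$ with integer ends, put $I^*=(\Pi(a),\Pi(b)]$. Below
$|\cdot|$ is the Lebesgue measure. For unions of such intervals it equals the
number of balls.

\begin{lemma}
If $I=(a,b]$ with integers $0\le a<b\le n$, then
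\[
\E|R(I)-R(I^*)|\le 2\sqrt n\,m(n)/|I|.
\]
\end{lemma}

\begin{proof}
Let $J$ be a non-random, possibly empty, interval of the same form. Both $R(I)$
and $R(J)$ lie between $R(I\cap J)$ and $R(I\cup J)$. As $m(x)/x$ decreases,
\[
\E|R(I)-R(J)|\le m(|I\cup J|)-m(|I\cap J|)
\le\frac{m(|I|)}{|I|}\,|I\triangle J|.
\]
Condition on $\Pi$ and take $J=I^*$. It remains to note that $m(|I|)\le m(n)$
and
\[
\E|I\triangle I^*|\le\E|\Pi(a)-a|+\E|\Pi(b)-b|\le2\sqrt n. \qedhere
\]
\end{proof}

\section{Proof of Theorem 1}

All the processes vanish at $t=0$. For $0<t\le1$, call $(0,[nt]]$ the forward
window and $(n-[nt],n]$ the backward window of $t$. Put
\[
W_n(I)=\frac{R(I)-\E R(I)}{\sqrt{m(n)}}, \qquad
W^*_n(I)=\frac{R(I^*)-\E R(I^*)}{\sqrt{m(n)}}.
\]
Then $Z_n(t)$ and $Z'_n(t)$ are the values of $W_n$ at the two windows of $t$.

\medskip
{\bf Step 1 (covariances)}
We have $R(I^*)=\sum_i\xi_i(I)$, where $\xi_i(I)$ indicates that $\Pi_i$ jumps
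in $I$. Different urns are independent, and
$(1-\xi_i(I))(1-\xi_i(J))$ indicates that $\Pi_i$ has no jump in $I\cup J$.
Hence
\begin{align*}
{\bf cov}\big(R(I^*),R(J^*)\big)
&=\sum_{i=1}^{\infty}\big(e^{-p_i|I\cup J|}-e^{-p_i(|I|+|J|)}\big)\\
&=\Phi(|I|+|J|)-\Phi(|I\cup J|).
\end{align*}
Let $I$ and $J$ be windows of $s$ and $t$. Then $|I\cup J|/n$ tends to
$\max(s,t)$ if they have the same direction, and to $\min(s+t,1)$ otherwise. By
Lemma 1, $\E W_n^*(I)W_n^*(J)$ tends to $K(s,t)$ in the first case and to
$K'(s,t)$ in the second.

\medskip
{\bf Step 2 (finite-dimensional distributions)}
Let $I_1,\ldots,I_d$ be windows, of either direction, of fixed points
$t_1,\ldots,t_d$. A linear combination $\sum_l a_lW_n^*(I_l)$ is an
$L^2$-convergent sum, over the urns, of independent centered variables bounded
by $\sum_l|a_l|/\sqrt{m(n)}\to0$. Its variance converges by Step 1. By
Lindeberg's theorem it converges to the centered, possibly degenerate, normal
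law with the limiting variance. By Lemma 2,
\[
\E|W_n(I_l)-W_n^*(I_l)|\le\frac{4n}{[nt_l]}\sqrt{\frac{m(n)}{n}}\to0,
\]
so $\sum_l a_lW_n(I_l)$ has the same limit. Thus the finite-dimensional
distributions of $(Z_n,Z'_n)$ converge to the Gaussian ones stated in the
theorem.

\medskip
{\bf Step 3 (tightness)}
Let $Y_n$ and $Y'_n$ be the linear interpolations of $Z_n$ and $Z'_n$ between
the points $k/n$. Fix an integer $r>4/\theta$ and write $\|\cdot\|_r$ for the
$L^r$ norm. Theorem 2, the inequality $x^r\le r!\,e^x$ for $x\ge0$, and
(\ref{potter}) give, for grid points $s=k/n$ and $t=(k+h)/n$,
\[
\|Y_n(t)-Y_n(s)\|_r\le(C\,r!)^{1/r}\sqrt{m(h)/m(n)}\le C_2(t-s)^{\theta/4}.
\]
By linearity the last bound also holds for $s<t$ in one cell of the grid, as
there $n(t-s)\,n^{-\theta/4}\le(t-s)^{\theta/4}$. Any interval splits into at
most three intervals of these two kinds, so
\[
\E|Y_n(t)-Y_n(s)|^r\le(3C_2)^r|t-s|^{r\theta/4}, \qquad s,t\in[0,1].
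\]
By Kolmogorov's criterion, $(Y_n)$ is tight in $C(0,1)$. Reversing the sample
shows that $Y'_n$ has the same law as $Y_n$. Hence the pairs $(Y_n,Y'_n)$ are
tight in $C(0,1)^2$.

\medskip
{\bf Step 4 (conclusion)}
Both $R_{k+1}-R_k$ and its mean lie in $[0,1]$, and likewise for $R'$. So
\begin{equation}\label{close}
\sup_t|Z_n(t)-Y_n(t)|\le m(n)^{-1/2}, \qquad
\sup_t|Z'_n(t)-Y'_n(t)|\le m(n)^{-1/2}.
\end{equation}
By (\ref{close}), Steps 2 and 3, and Prokhorov's theorem, $(Y_n,Y'_n)$
converges weakly in $C(0,1)^2$ to a process $(Z,Z')$ with the stated Gaussian
distributions. By (\ref{close}) again, $(Z_n,Z'_n)$ converges to the same limit
in $D(0,1)^2$ with the uniform metric. This metric causes no measurability
problem, because $(Z_n,Z'_n)$ takes finitely many values for each $n$.

{\it This completes the proof of Theorem 1.}

\end{document}
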